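# Using Linear Constraints to Decide Termination of Redistributive Programs over Lists of Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination criteria that compare term sizes through linear constraints give only sufficient conditions for the bottom-up evaluation of a logic program to terminate. In this paper, we present an exact criterion for *redistributive programs*. These are positive, constant-free programs over lists and lists of lists in which each rule reads its lists from a single body atom, and neither duplicates lists nor tests them for equality. List elements may be copied and joined freely. We prove that it is decidable whether such a program has a finite minimal model on every finite set of facts. The criterion consists of finitely many systems of linear constraints whose coefficients depend on real parameters. Termination becomes undecidable if trees are allowed, if inner lists may be duplicated, or if rule heads may contain the empty list. The proof also decides the semigroup Identity Problem in the permutational wreath products of $\mathbb Z$ with the Houghton groups.

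**Keywords:** function symbols, bottom-up evaluation, termination, linear constraints, positive polynomials

## 1 Introduction

A logic program with function symbols may have an infinite minimal model, and no algorithm detects this in general. Many sufficient conditions for finiteness are known (e.g., Calimeri et al. 2008; Lierler and Lifschitz 2009). Calautti et al. (2015a) observed that they miss programs which merely move terms from one argument to another. Their *rule-bounded* criterion gives each argument a weight and checks that no rule increases the weighted size. Their *cycle-bounded* criterion allows different weights for each basic cycle of rules.

This leaves open whether termination of programs that move terms around can be *decided*, and whether linear constraints suffice to do so. Three examples show what a decision procedure has to handle.

**Example 1.** The program $\mathcal P_1$ below moves a cursor along a list of numbers and rewrites the numbers next to it.

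```
r1: p([X|L], R) ← p(L, [X|R]).
r2: p(L, [X|R]) ← p([X|L], R).
r3: p(L, [s(X),s(Y),Z|R]) ← p(L, [X,Y,s(Z)|R]).
r4: p(L, [X,Y,s(Z)|R]) ← p(L, [s(X),s(Y),Z|R]).
```

Because of $r_3$, it is neither rule-bounded nor cycle-bounded, and its terms can grow exponentially. Still, it terminates. If $x_i$ is the $i$-th number of the list and $\gamma$ is the golden ratio, every rule preserves $\sum_i\gamma^ix_i$. □

**Example 2.** Let $\mathcal P_2$ consist of $r_1$, $r_2$, and

```
r5: p(L, [s(s(Y)),X,Z|R]) ← p(L, [X,Y,s(Z)|R]).
```

A positively weighted sum that never increases must give equal weights to positions that can be exchanged. But then $r_5$ increases it on lists of length at least four. Nevertheless, $\mathcal P_2$ terminates. At the rightmost position where $r_5$ is applied infinitely often, the third number would decrease forever. □

**Example 3.** Cycles cannot be examined one at a time. Consider

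```
q(X,Y) ← p(X,Y).        p(s(s(X)),Y) ← r(X,s(Y)).
r(X,Y) ← q(X,Y).        p(X,s(s(Y))) ← r(s(X),Y).
```

Up to rotation there are two basic cycles. They change the argument sizes by $(2,-1)$ and $(-1,2)$, and admit the weights $(1,2)$ and $(2,1)$. So the program is cycle-bounded, although alternating the cycles derives infinitely many atoms from `p(s(0),s(0))`. Hence cycle-boundedness, as defined by Calautti et al. (2015a), does not imply termination. Rule-boundedness is not affected. □

**Contribution.** We define *redistributive programs*, a syntactic class that contains the three programs above (Definition 1). We characterize their termination by parametric linear constraints and prove that it is decidable (Theorems 1 and 2). We also show that three relaxations of the class make termination undecidable (Theorem 3).

The proof follows the local-global method of Einsiedler et al. (2003) and Dong (2024), which gives decision procedures for metabelian groups. Rules that reorder lists generate groups that need not even be virtually solvable. The new ingredients are a flow that accounts for reordering and a reduction of the resulting boundary conditions to linear constraints with one parameter.

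**Organization.** Section 2 fixes notation. Section 3 introduces redistributive programs and Section 4 the constraints. Section 5 proves that the constraints are exact, and Section 6 deals with decidability. Sections 7 and 8 discuss related work and open questions.

## 2 Preliminaries

**Programs.** Programs are finite, positive, normal, and range restricted. A program $\mathcal P$ is *terminating* if the minimal model of $\mathcal P\cup D$ is finite for every finite set $D$ of facts. Facts may use any predicate and any ground terms.

**Graphs.** A *walk* follows edges forwards, while a *path* may follow them in either direction. A *0-chain* (resp. *1-chain*) is a finite real linear combination of vertices (resp. edges). The *boundary* $\partial$ is the linear map sending an edge to its target minus its source. A 0-chain is a boundary iff its coefficients sum to zero on each connected component.

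**Polynomials.** Let $A=\mathbb R[X_1^{\pm1},\dots,X_n^{\pm1}]$. We write $X^h$ for the monomial with exponent $h\in\mathbb Z^n$. For $\xi\in\mathbb R^n$, the value $p(\xi)$ is obtained by setting $X_i=\exp(\xi_i)$. The polynomial $|p|$ is obtained by replacing each coefficient of $p$ by its absolute value. We use the following result (Handelman 1985, Theorem V.6; De Angelis and Tuncel 2001).

**Handelman's theorem.** *Let $p\in A$. Suppose that, for every $v\in\mathbb R^n$ including $0$, the sum of the terms of $p$ whose exponents maximize $v\cdot h$ is positive everywhere. Then there is a nonzero $g\in A$ such that $g$ and $gp$ have non-negative coefficients.*

The hypothesis holds if $p\ne0$ and $p\ge\varepsilon|p|$ everywhere for some $\varepsilon>0$. To see this, evaluate at $\xi+tv$ and let $t\to\infty$.

## 3 Redistributive Programs

Every variable and every argument position has one of three sorts: *element*, *row*, or *stack*.

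- An element term is an element variable.
- A row term has the form $[E_1,\dots,E_m|R]$, where $m\ge0$, the $E_i$ are element variables, and $R$ is a row variable. Its *length* is $m$.
- A stack term has the form $[t_1,\dots,t_m|T]$, where $m\ge0$, the $t_i$ are row terms, and $T$ is a stack variable.

Alternatively, a program may write all its row terms as numerals $s^m(R)$, as in the examples. Our proofs apply to both notations. A predicate, or an atom, is *flat* if all its arguments have sort element.

**Definition 1 (Redistributive programs).** A program is *redistributive* if sorts can be assigned so that, in every rule:

1. each argument is a term of the sort of its position;
2. at most one body atom, called the *main atom*, is not flat;
3. no row or stack variable occurs twice in the head or twice in the body. □

Thus a rule may lengthen, shorten, reorder, and discard rows, under arbitrary constant-free Datalog conditions on their elements. We now extract what matters for termination.

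**Definition 2 (Row system).** A *row system* with $d$ stacks is a finite directed multigraph $G=(Q,E)$, together with an integer $k\ge1$ and the following data.

Each state $q$ has a set of *addresses*, consisting of finitely many *registers* and all pairs $(\ell,i)$ with $1\le\ell\le d$ and $i\ge1$. We call $i$ the *depth*.

Each edge $e$, from $e^-$ to $e^+$, has a bijection $\pi_e$ from the addresses of $e^-$ to those of $e^+$, an integer *effect* $y_e(x)$ for each address $x$ of $e^-$, and a *shift* $\delta_e\in\{-k,\dots,k\}^d$. For all $i>k$,
$$\pi_e(\ell,i)=(\ell,i+\delta_e[\ell]),\qquad \pi_e^{-1}(\ell,i)=(\ell,i-\delta_e[\ell]),\qquad y_e(\ell,i)=0.\qquad\Box$$

The bijection of a walk is the composition of those of its edges. Its effect at $x$ is the sum of the effects at the successive images of $x$. A closed walk is *null* if its bijection is the identity and its effect is zero everywhere. A system is *recurrent* if some null walk uses all its edges. A *subsystem* consists of a non-empty set of edges and their end states.

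A rule with a non-flat head is *conservative* if every row and stack variable of its body occurs in its head. For a redistributive program $\mathcal P$, the system $G_d(\mathcal P)$ is defined as follows, where $k$ bounds the number of rows displayed in any stack term.

- A state is a non-flat predicate with exactly $d$ stack arguments, together with a numbering of these by $1,\dots,d$. Its registers are its row arguments, and $(\ell,i)$ denotes the $i$-th row of stack $\ell$.
- Each conservative rule gives one edge for each numbering of the stacks of its main atom. A stack of the head gets the number of the body stack that ends in the same variable. The bijection sends each row, including those inside stack variables, to its address in the head. The effect is its change of length.
- At each state, for each register and each address of depth at most $k$, there is a *loss loop*. Its bijection is the identity, and its effect is $-1$ at that address and $0$ elsewhere.

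**Lemma 1.** *A redistributive program $\mathcal P$ is non-terminating iff some $G_d(\mathcal P)$ has a recurrent subsystem containing a loss loop.*

*Proof.* (⇒) Every ground term can be read uniquely as a row: a maximal sequence of row constructors followed by an *end* term. Likewise, it can be read as a stack whose entries are read as rows. By induction, all elements and ends in atoms derived from $D$ are subterms of $D$. Hence finitely many flat atoms are derived. Also, finitely many derived atoms share a *profile*, which records the predicate, the number of rows in each stack, and the length of each row.

A rule determines the profile of its head from that of its main atom. If the minimal model is infinite, König's lemma gives an infinite sequence of distinct profiles, each obtained from the previous one by a rule. The numbers of stacks and of rows never increase, and a non-conservative rule decreases one of them. So eventually all rules in the sequence are conservative.

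From that point on, give names to the rows and stacks. Some predicate recurs infinitely often with the same arrangement of names. By Dickson's lemma, between two such occurrences no row has become shorter and some row has become longer. This is a closed walk with identity bijection and a non-negative, nonzero effect. Every row with positive effect is at some time in a register or at depth at most $k$. Inserting loss loops at these times gives a null walk, whose edges form the required subsystem.

(⇐) Deleting the loss loops from the null walk leaves a closed walk with identity bijection and a non-negative, nonzero effect. Let $D$ contain $p(a,\dots,a)$ for every flat predicate $p$. Add one atom for the first state of the walk, with sufficiently long stacks and rows and with all elements equal to $a$. By Definition 1, the rules of the walk apply in sequence. Afterwards the stacks have their original lengths, no row is shorter, and some row is longer. So the walk can be repeated forever, and each repetition yields a new atom. □

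## 4 Balanced Systems

Fix a row system $G$. A null walk has total shift zero, so the following condition is necessary for recurrence.

**(C0)** $G$ is strongly connected, and there are numbers $f_e\ge1$ such that $\partial\sum_ef_ee=0$ and $\sum_ef_e\delta_e=0$.

By Euler's theorem, (C0) says that some closed walk of shift zero uses every edge. We assume (C0) in the constructions below.

### 4.1 Flows

The shifts of closed paths form a subgroup $H$ of $\mathbb Z^d$. Fix a state $q_0$, and let $b_q$ be the shift of some path from $q_0$ to $q$. Then $a_e=b_{e^-}+\delta_e-b_{e^+}$ belongs to $H$. We identify $H$ with $\mathbb Z^n$. The $\ell$-th coordinate of $\mathbb Z^d$ then becomes a map $h\mapsto u_\ell\cdot h$ with $u_\ell\in\mathbb Z^n$.

The *control graph* $\Gamma$ and the *address graph* $\Lambda$ have, respectively, the edges
$$(e,h):(e^-,h)\to(e^+,h+a_e),\qquad (e,h,x):(e^-,h,x)\to(e^+,h+a_e,\pi_e(x)),$$
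where $h\in\mathbb Z^n$. The graph $\Gamma$ is connected by the choice of $H$. By (C0) each of its edges lies on a closed walk, so it is strongly connected. A path of $\Gamma$ lifts uniquely to $\Lambda$ once its initial address is given.

The *level* of a vertex $(q,h,(\ell,i))$ is $u_\ell\cdot h+b_q[\ell]-i$. It measures the position of the row from the bottom of its stack. A lifted path keeps its stack and level as long as its depth exceeds $k$.

Let $X^h$ act by translation. Then the 1-chains of $\Gamma$ are tuples $f=(f_e)$ over $A$, and those of $\Lambda$ are finitely supported tuples $\phi=(\phi_{e,x})$ over $A$. Put
$$Y_e=\sum_xy_e(x)\,(e^-,0,x),\qquad Y(f)=\sum_ef_eY_e .$$

**Definition 3 (Solutions).** A *solution* is a pair $(f,\phi)$ with $\partial f=0$ and $\partial\phi=Y(f)$. It is *positive* if every $f_e$ is nonzero and has non-negative coefficients, and every monomial of $\phi_{e,x}$ occurs in $f_e$. □

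Solutions form an $A$-module. Intuitively, $f$ counts rule applications, while $\phi$ matches the gains and losses of each row along edges that are actually used.

**Lemma 2.** *$G$ is recurrent iff it has a positive solution.*

*Proof.* (⇒) A null walk through all edges lifts to a closed walk of $\Gamma$. Let $f$ count its edges. Along each of its lifts to $\Lambda$, the effects form a 0-chain with sum zero, which is therefore the boundary of a chain on that lift. Finitely many of these 0-chains are nonzero, and they add up to $Y(f)$.

(⇐) Let $J$ be a connected component of the support of $f$. The restriction of $(f,\phi)$ to $J$ still satisfies both equations. These have integer coefficients, so we may take $f$ integral with the same support. Since $\partial f=0$, the graph $J$ is strongly connected.

Fix a vertex $o$ of $J$. As $J$ is finite, closed walks at $o$ in $J$ move only addresses in a fixed finite set. Their bijections therefore form a finite group $\Pi$. Let $J'$ be the graph of pairs $(z,\pi)$, where $\pi$ is the bijection of a walk from $o$ to $z$ in $J$, with edges given by extending walks. Each edge of $J$ maps the fibre over its source injectively to the fibre over its target. By strong connectivity, these maps are bijections.

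Thus $f$ lifts to a positive integral chain with zero boundary on the connected graph $J'$. An Euler tour from $(o,\mathrm{id})$, with these multiplicities, is a closed walk with identity bijection.

Fix an address $x$, and let $C$ be the component of $(o,x)$ in the part of $\Lambda$ over $J$. The map $(z,\pi)\mapsto(z,\pi(x))$ covers each vertex of $C$ exactly $|\Pi_x|$ times, where $\Pi_x$ is the stabilizer of $x$. So the effect of the tour at $x$ is $|\Pi_x|$ times the sum of the coefficients of $Y(f)$ on $C$. This sum is zero, since $Y(f)=\partial\phi$ and $\phi$ lies over $J$.

Hence every edge of $G$ lies on a null walk. Null walks remain null when rotated or inserted into one another. As $G$ is connected, they combine into a single one. □

### 4.2 Descents

Let $v\in\mathbb R^n\setminus\{0\}$. The *altitude* of a vertex, edge, or monomial with coordinate $h$ is $v\cdot h$. Stack $\ell$ is *aligned* if $u_\ell$ is a negative multiple of $v$.

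**Definition 4 (Descent).** A *$v$-descent* $\sigma$ selects an outgoing edge $\sigma(q)$ for each state $q$, so that $v\cdot\sum a_e<0$ on every cycle of selected edges. The *ray* of a vertex of $\Gamma$ or $\Lambda$ is the infinite walk from it that follows $\sigma$. □

A descent always exists. Since $\Gamma$ is strongly connected, some simple cycle of $G$ lowers the altitude. We select its edges and shortest walks leading to it.

Fix $\sigma$ and put $N=|Q|!$ and $K=(2N+1)k$. After its first $N$ steps, a ray from state $q$ returns to the same state every $N$ steps, each time adding to $h$ a vector $g_q$ with $v\cdot g_q<0$. A row at depth greater than $K$ keeps its stack and level for the next $2N$ steps.

Consider the addresses at times $N,2N,\dots$ on the ray of a vertex $z=(q,h,x)$. If two coincide, the addresses are eventually periodic. Otherwise the depth tends to infinity, so at one of these times it exceeds $K$ in a stack $\ell$ with $u_\ell\cdot g_q>0$. From then on the ray stays in stack $\ell$ at some level $j$, and we say that $z$ *settles at* $(\ell,j)$. Following the ray reveals which case occurs.

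Let $\tau(z)$ be the formal symbol $[\ell,j]$ if $z$ settles at $(\ell,j)$ and $\ell$ is aligned. Let $\tau(z)=0$ in all other cases. Then $\tau$ is constant along rays. With $X^h[\ell,j]=[\ell,j+u_\ell\cdot h]$, it extends to an $A$-linear map on 0-chains.

We call $v$ *critical* if it is a primitive integer vector and some stack is aligned. There are at most $d$ critical vectors. For each of them, we use a basis of $\mathbb Z^n$ in which $v=(1,0,\dots,0)$. Then $X_2,\dots,X_n$ act trivially on the symbols $[\ell,j]$ with $\ell$ aligned, and these symbols span a free $\mathbb R[X_1^{\pm1}]$-module of finite rank. Hence $\tau(Y_e)$ and
$$r_{e,x}=\tau(\partial(e,0,x))$$
are computable finite vectors of Laurent polynomials in $X_1$.

**Lemma 3.** *For critical $v$, one can compute finite sets $F_e$ such that every $r_{e,x}$ is a combination of the $r_{e,x'}$, $x'\in F_e$, with coefficients in $\mathbb Z[X_1^{-1}]$.*

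*Proof.* Let $x=(\ell,i)$ with $i>K+k$. If $\ell$ is aligned, both ends of $(e,0,x)$ settle at their common level, so $r_{e,x}=0$.

Suppose $\ell$ is not aligned, and put $t_{q,i}=\tau(q,0,(\ell,i))$ for $i>K$. If $u_\ell\cdot g_q\ge0$, the ray never leaves stack $\ell$, so $t_{q,i}=0$. Otherwise let $T=-u_\ell\cdot g_q$. The ray from depth $i+T$ at time $2N$ is the translate by $g_q$ of the ray from depth $i$ at time $N$. Thus $t_{q,i+T}=X_1^{v\cdot g_q}t_{q,i}$.

Replace $T$ by a positive common multiple over all $q$ and $\ell$. In both cases $t_{q,i+T}=\mu_qt_{q,i}$ for some $\mu_q\in\mathbb Z[X_1^{-1}]$. Writing $r_i$ for $r_{e,(\ell,i)}$, we obtain
$$r_{i+2T}=(\mu_{e^-}+\mu_{e^+})\,r_{i+T}-\mu_{e^-}\mu_{e^+}\,r_i\qquad(i>K+k).$$
So $F_e$ can consist of the registers and the addresses of depth at most $K+k+2T$. □

### 4.3 The constraints

Let $f^1,\dots,f^m$ generate the submodule of $A^E$ formed by the first components of solutions. Lemma 8 shows how to compute them.

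**Definition 5 (Balanced systems).** A row system is *balanced* if it satisfies (C0) and the following conditions.

**(C1)** For every $\xi\in\mathbb R^n$, the constraints $\sum_j\mu_jf^j_e(\xi)\ge1$, $e\in E$, are satisfiable in real unknowns $\mu_j$.

**(C2)** For every critical $v$, there are a $v$-descent $\sigma$ and a constant $c$ such that, for all sufficiently large $\lambda$, the following constraints are satisfiable in real unknowns $f_e$ and $\phi_{e,x}$, $x\in F_e$. Here $X_1$ is set to $\lambda$.
$$\sum_{e^+=q}\lambda^{v\cdot a_e}f_e=\sum_{e^-=q}f_e\qquad(q\in Q),\tag{1}$$
$$\sum_ef_e\,\tau(Y_e)=\sum_e\sum_{x\in F_e}\phi_{e,x}\,r_{e,x},\tag{2}$$
$$1\le f_e\le c\,f_{\sigma(e^-)},\qquad -c\,f_e\le\phi_{e,x}\le c\,f_e.\tag{3}$$
□

Condition (C1) excludes obstructions given by weights, as in Example 1. Condition (C2) excludes obstructions at the deepest point to which a stack is opened, as in Example 2.

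**Example 4.** For $\mathcal P_1$, take a subsystem with edges for $r_1,\dots,r_4$ and some loss loops. Here $n=1$, and $h$ is the cursor position. In every solution, $(X+X^2-X^3)(f_3-f_4)$ equals a sum of monomial multiples of the loss components. So (C1) fails at $X=\gamma$.

For the corresponding subsystem of $\mathcal P_2$, the graph $\Lambda$ is connected and (C1) holds. For $v=1$ the descent must select $r_2$, and (2) becomes
$$(2\lambda^2-\lambda^3)f_5-(\text{positive loss terms})=(\lambda^2-\lambda)(\phi_{5,(2,1)}-\phi_{5,(2,2)}).$$
This contradicts (3) for large $\lambda$, so (C2) fails. □

## 5 Correctness and Completeness

**Lemma 4.** *Every recurrent system is balanced.*

*Proof.* Take a null walk through all edges, lifted to $\Gamma$, and its positive solution $(f,\phi)$. This gives (C0) and (C1).

Let $v$ be critical, and let $\beta_q$ be the largest altitude at which the walk visits state $q$. Call a visit at this altitude a *top* visit. Not all visits are top visits. Otherwise $v\cdot a_e=\beta_{e^+}-\beta_{e^-}$ for all $e$, and $v$ would vanish on $\mathbb Z^n$.

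For each $q$, choose a top visit with the shortest cyclic waiting time until a non-top visit, and let $\sigma(q)$ be the edge taken there. If this edge leads to $q'$, then $\beta_q+v\cdot a_{\sigma(q)}\le\beta_{q'}$. Equality implies that $q'$ has a shorter waiting time than $q$. So every selected cycle contains a strict inequality, and $\sigma$ is a descent.

Apply $\tau$ to $Y(f)=\partial\phi$, set $X_2=\dots=X_n=1$, and eliminate the addresses outside $F_e$ by Lemma 3. We obtain Laurent polynomials in $X_1$ satisfying (1) and (2). The $f_e$ have positive leading coefficients, and $\deg\phi_{e,x}\le\deg f_e\le\deg f_{\sigma(e^-)}$. After scaling, (3) holds for a suitable $c$ and all large $\lambda$. □

For the converse, we construct a solution that behaves well in each direction $v$, and then combine these solutions.

Fix $v\neq0$ and a $v$-descent. A *region* is a subgraph of $\Gamma$ with edge set $W=\{(e,h):v\cdot h\le\alpha_e\}$, for some real numbers $\alpha_e$. A polynomial is *monic* if it is $1$ plus terms of negative altitude. Products of monic polynomials are monic, and multiplication by them preserves chains over $W$.

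We need the following observation.

(∗) *Any vertex of $\Gamma$ can be reached from any other by a walk whose altitude exceeds that of its higher end by at most a constant.*

Indeed, fix walks in both directions between $(q,0)$ and $(q_0,0)$, and walks from $(q_0,0)$ that add or subtract each basis vector. Concatenate their translates, taking the descending basis steps first.

**Lemma 5.** *Let $z$ be a 0-chain of $\Lambda$ with $\tau(z)=0$, all of whose vertices have their rays over a region $W$. Then $mz=\partial\chi$ for some monic $m$ and some chain $\chi$ over $W$.*

*Proof.* The chains satisfying the conclusion form a vector space. It contains the difference of any two vertices connected over $W$. So it suffices to treat a vertex with $\tau=0$ and a difference of two vertices with the same nonzero $\tau$. We may also move these vertices arbitrarily far along their rays.

Let $z$ be a vertex with $\tau(z)=0$. We find a vertex $z'$ on its ray and a path over $W$ from $z'$ to $X^gz'$ with $v\cdot g<0$. Then $m=1-X^g$ works.

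If the addresses on the ray are eventually periodic, the ray contains such a path. Otherwise $z$ settles in a stack $\ell$ that is not aligned. Since $u_\ell\cdot g_q>0>v\cdot g_q$, the vectors $u_\ell$ and $v$ are linearly independent. Choose $g\in\mathbb Z^n$ with $u_\ell\cdot g=0$ and $v\cdot g<0$. Fix a walk from $(q',0)$ to $(q',g)$, where $q'$ recurs on the ray. Translated far enough along the ray, this walk lies in $W$, and its lift keeps stack and level. The lift is the required path.

Now suppose two vertices settle at the same $(\ell,j)$, with $\ell$ aligned. Move both far along their rays, and join the underlying vertices of $\Gamma$ using (∗). The joining walk has very low altitude. It therefore lies in $W$, and level $j$ of stack $\ell$ stays at depth greater than $k$ along it. Its lift joins the two vertices. □

For a solution $S=(f,\phi)$, put $\|S\|_e=|f_e|+\sum_x|\phi_{e,x}|$. We say that $S$ is *dominant* on $U\subseteq\mathbb R^n$ if there is $\varepsilon>0$ such that
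$$f_e(\xi)\ge\varepsilon\|S\|_e(\xi)>0\qquad\text{for all }e\in E,\ \xi\in U.$$
Dominance is preserved by sums and by multiplication by nonzero polynomials with non-negative coefficients. On a compact set, it just means that all $f_e$ are positive.

A *sector* around $v$ is a set $\{\xi:|\xi|\ge R,\ |\xi/|\xi|-v/|v||<\eta\}$ with $R,\eta>0$. If $v\cdot h'<v\cdot h$, then $X^{h'}/X^h$ is as small as we like on a suitable sector around $v$.

**Lemma 6.** *If (C0) and (C2) hold, then for every $v\ne0$ some solution is dominant on a sector around $v$.*

*Proof.* Let $w$ be the 1-chain of a closed walk of $\Gamma$ through a vertex $o$. Moving every effect along the walk to $o$ gives
$$Y(w)=\partial\psi+z,\tag{4}$$
where $\psi$ lies over the support of $w$ and $z$ lies over $o$.

*Case 1: no stack is aligned.* Take any descent. Then $\tau=0$. Let $W$ be the region with all $\alpha_e=0$, and choose $o$ so low that its ray lies in $W$. Choose $w$ through $o$ and through a copy of each edge at positive altitude. Lemma 5 gives $mz=\partial\chi$, so $(mw,m\psi+\chi)$ is a solution. In the components indexed by $e$, it differs from $(w,\psi)$ only by terms lower than the highest term of $w_e$. It is therefore dominant on a sector.

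*Case 2: some stack is aligned.* After rescaling, $v$ is critical, and we take $v=(1,0,\dots,0)$. Let $\sigma$ and $c$ be given by (C2).

Order the field $\mathbb R(X_1)$ by the sign at large arguments. Constraints (1)–(3), with $\lambda=X_1$, are satisfiable over this field. Otherwise Farkas' lemma would give a certificate of infeasibility, which would remain valid for all large real $\lambda$.

Clearing denominators, we get polynomials $\bar f_e,\bar\phi_{e,x}$ in $X_1$ satisfying (1) and (2). Each $\bar f_e$ has a positive leading coefficient. If $\alpha_e$ is its degree, then
$$\deg\bar\phi_{e,x}\le\alpha_e\le\alpha_{\sigma(e^-)}.$$
Let $W$ be the region given by the $\alpha_e$. Comparing degrees in (1) shows that $\alpha_e+v\cdot a_e\le\alpha_{\sigma(e^+)}$. Hence the ray of every vertex of $W$ lies in $W$. The *top* of a polynomial indexed by $e$ will mean its coefficient of $X_1^{\alpha_e}$, which is a polynomial in $X_2,\dots,X_n$.

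*Step 1: a first solution.* By (1), we have $\partial\bar f=\sum_{i\ge2}(X_i-1)z_i$ for some 0-chains $z_i$ of $W$. Every vertex $(q,h)$ of $W$ is connected in $W$ to $(q,h+g_q)$, since their rays meet. So there are a monic $m$ and chains $\theta_i$ of $W$ with $mz_i=\partial\theta_i$.

Put $f=m\bar f-\sum_{i\ge2}(X_i-1)\theta_i$. Then $\partial f=0$, and (2) gives $\tau(Y(f)-\partial(m\bar\phi))=0$. Lemma 5 yields a solution
$$S^1=(m'f,\ m'm\bar\phi+\chi')$$
over $W$, with $m'$ monic. The top $p_e$ of $m'f_e$ is positive at $X_2=\dots=X_n=1$. If $n=1$, then $S^1$ is dominant on a sector. Assume from now on that $n\ge2$.

*Step 2: $W$ is strongly connected.* By (∗), all vertices below some altitude are mutually reachable in $W$. Every vertex of $W$ reaches them along its ray. Let $U$ be the set of vertices of $W$ that cannot be reached from them in $W$. This set is invariant under $X_2,\dots,X_n$, and its altitudes are bounded. No edge of $W$ enters $U$. If $U$ is non-empty, some ray leaves it.

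Pass to the quotient graph that forgets coordinates $2,\dots,n$. There $\bar f$ has boundary zero, and so has $\bar f\cdot\sum_{i=0}^j(b/X_1)^i$, which also lies in $W$. For fixed $j$ and large $b$, the $j+1$ highest coefficients of each of its components are positive. For large $j$, this chain is thus positive on every edge of $W$ leaving $U$, while nothing enters $U$. So $U$ is empty.

*Step 3: a second solution.* By Step 2, we can choose $w$ in $W$ through a vertex $o$ of $X_1^{-1}W$ and through a copy of each edge $e$ at altitude $\alpha_e$. Let
$$\Theta=\sum_{i\ge2}(X_i+X_i^{-1}),\qquad \Delta=\Theta-2(n-1).$$
With $z$ as in (4), we have $\tau(\Delta z)=0$. Lemma 5, applied to the region $X_1^{-1}W$, gives a solution
$$S^2=(m''\Delta w,\ m''\Delta\psi+\chi''),$$
with $m''$ monic and $\chi''$ over $X_1^{-1}W$. Let $t_e\neq0$ be the top of $w_e$. The top of $m''\Delta w_e$ is $\Delta t_e$. The top of $\|S^2\|_e$ is at most a constant times $\Theta t_e$.

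*Step 4: combining them.* Let $S=S^1+\Theta^MS^2$. The top of its first component at $e$ is $p_e+\Theta^M\Delta t_e$.

Since $\Delta\ge0$, this top is positive on a closed ball around the origin of $\mathbb R^{n-1}$ on which all $p_e$ are positive. Outside the ball, $\Delta\ge\varepsilon\Theta$ for some $\varepsilon>0$. Moreover, $\Theta\ge2$, and each monomial in $X_2,\dots,X_n$ is bounded by a power of $\Theta$. So, for large $M$, the top of $\|S^1\|_e$ is everywhere at most $\frac\varepsilon2\Theta^{M+1}t_e$.

It follows that $p_e+\Theta^M\Delta t_e$ is everywhere at least a positive constant times the top of $\|S\|_e$. All other terms have lower altitude, so $S$ is dominant on a sector around $v$. □

The next argument adapts the gluing of Einsiedler et al. (2003) so that it also controls the support of $\phi$.

**Lemma 7.** *Every balanced system has a positive solution.*

*Proof.* If $n=0$, this is (C1). Let $n\ge1$.

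*Outside a ball.* By Lemma 6 and compactness, there are $\eta>0$, $R\ge1$, and finitely many solutions with the following property. For every unit vector $\omega$, one of them, $S^\omega$, is dominant on the sector around $\omega$ with parameters $R,\eta$. Choose a finite $\eta/2$-dense set $\Omega$ of rational unit vectors, and put
$$S=\sum_{\omega\in\Omega}X^{M\omega}S^\omega,$$
where $M$ is a large multiple of their denominators.

Let $|\xi|\ge R$. All values $\|S^\omega\|_e(\xi)$ lie between $\exp(-C|\xi|)$ and $\exp(C|\xi|)$, for a constant $C$. The summands with $|\omega-\xi/|\xi||<\eta$ satisfy the dominance inequality at $\xi$, with a common $\varepsilon$. One of them has factor $X^{M\omega}\ge\exp(M(1-\eta^2/8)|\xi|)$. Each remaining summand has factor at most $\exp(M(1-\eta^2/2)|\xi|)$. So, for large $M$, the solution $S$ is dominant on $\{|\xi|\ge R\}$.

*Everywhere.* Now let $\Theta=\sum_{i=1}^n(X_i+X_i^{-1})$, and choose $\rho>0$ such that $S$ is dominant on $\{\Theta\ge\rho\}$. On the compact set $\{\Theta\le3\rho\}$, condition (C1) and a partition of unity give continuous functions $\mu_j$ with $\sum_j\mu_jf_e^j>0$ for all $e$. By the Stone–Weierstrass theorem, we may take $\mu_j\in A$. This gives a solution $S'$ dominant on that set.

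For large $M$, the solution $S^*=S'+(\Theta/2\rho)^MS$ is dominant everywhere:

- on $\{\Theta\le\rho\}$, the second summand tends uniformly to zero;
- on $\{\rho\le\Theta\le3\rho\}$, both summands are dominant;
- on $\{\Theta\ge3\rho\}$, the first summand becomes uniformly negligible, since $\|S'\|_e/\|S\|_e$ is bounded by a constant times a power of $\Theta$.

*Positive coefficients.* Write $S^*=(f,\phi)$, with $f_e\ge\varepsilon\|S^*\|_e$ everywhere. Handelman's theorem applies to each $f_e-\frac\varepsilon2\|S^*\|_e$. Let $g$ be the product of the resulting multipliers. Then $gf_e\ge\frac\varepsilon2\,g\|S^*\|_e$ coefficient by coefficient, so $gS^*$ is positive. □

**Theorem 1.** *A row system is recurrent iff it is balanced. A redistributive program $\mathcal P$ is terminating iff no $G_d(\mathcal P)$ has a balanced subsystem containing a loss loop.*

*Proof.* Lemmas 2, 4, and 7 give the first claim. The second then follows from Lemma 1. □

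## 6 Decidability

**Lemma 8.** *The generators $f^1,\dots,f^m$ can be computed, with rational coefficients.*

*Proof.* For pairs $z=(q,x)$ and $z'=(q',x')$, let $L(z,z')$ be the set of $h$ such that $(q,0,x)$ and $(q',h,x')$ are connected in $\Lambda$. The words over $E$ and its formal inverses that lead from $z$ to $z'$ form a one-counter language, where the counter stores the depth. By Parikh's theorem, $L(z,z')$ is effectively semilinear. It is either empty or a coset of the group $L(z,z)$. We can therefore compute generators of these groups and representatives of these cosets.

Only finitely many pairs occur in the chains $Y_e$. Call two of them equivalent if $L(z,z')\neq\emptyset$, and choose one $z$ from each class. The components of $\Lambda$ over the class of $z$ are indexed by $\mathbb Z^n/L(z,z)$. Recall that $Y(f)$ is a boundary iff it sums to zero on each component. So the required module is the kernel of an explicit map
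$$A^E\longrightarrow A^Q\oplus\bigoplus_zA/(X^g-1:g\in L(z,z)).$$
This map is defined over $\mathbb Q$, and its kernel can be computed with Gröbner bases. □

**Theorem 2.** *It is decidable whether a redistributive program is terminating.*

*Proof.* Theorem 1 leaves finitely many subsystems to check. Condition (C0) is a connectivity test and a linear program. There are finitely many critical vectors and descents. By Lemmas 3 and 8, conditions (C1) and (C2) are computable first-order sentences over the ordered field of reals, where (C1) is quantified over the positive values of the $X_i$. They are decidable by Tarski's theorem. □

Theorem 2 also gives a sufficient condition for arbitrary programs. It is enough to analyze each non-trivial component of the firing graph (Calautti et al. 2015a, Lemma 1). Deleting body atoms and replacing rules by more general ones only enlarges the minimal model. If this produces a redistributive program, Theorem 2 applies. For instance, the recursive part of their bubble sort program becomes redistributive and terminating when both occurrences of `[]` in its last rule are replaced by one new variable.

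There is also an algebraic consequence. The *Houghton group* $H_d$ consists of the permutations of $V=\{1,\dots,d\}\times\mathbb N$ that are eventually translations on each of the $d$ rays.

**Corollary 1.** *Given finitely many elements of $\mathbb Z^{(V)}\rtimes H_d$, it is decidable whether the semigroup they generate is a group, and whether it contains the identity.*

*Proof.* Regard the elements as the edges of a row system with one state. The semigroup is a group iff the system is recurrent. It contains the identity iff some subsystem is recurrent. Recurrence is decidable by Theorem 1 and the proof of Theorem 2. □

We finally show some limits of Theorem 2. We write rows as numerals, with $0$ for the empty row.

**Theorem 3.** *Termination is undecidable if Definition 1 is relaxed in any one of the following ways:*

*(a) sorts are ignored, so that lists can represent trees;*

*(b) the empty row may occur in heads;*

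*(c) a row variable may occur twice in a head.*

*It is also undecidable whether a redistributive program has a finite minimal model on every single fact of the form* `start([0,…,0],[],[],0)`.

*Proof.* (a) Given finitely many pairs of elements of the free group on $a,b$, it is undecidable whether some non-empty product of them is $(1,1)$ (Bell and Potapov 2010).

Index four arguments by $a,a^{-1},b,b^{-1}$. A *move* along a letter $g$ matches argument $g$ against $[U_1,U_2|U_3]$. It puts $U_1,U_2,U_3$, in order, at the indices other than $g^{-1}$. At $g^{-1}$ it puts $[V_1,V_2|V_3]$, where the $V_i$ are the other three old arguments. Four ground terms thus describe a finite subtree of the Cayley graph with a current vertex. A move takes that vertex along $g$, and applies iff the new vertex is in the subtree.

Let $p$ have two such quadruples and a counter as arguments. For each given pair, a chain of rules through fresh predicates performs the moves of its two words, increments the counter, and returns to $p$. Each rule has one body atom and repeats no variable in its head or its body. The program is non-terminating iff some derivation repeats a pair of current vertices at $p$. This happens iff some non-empty product is $(1,1)$.

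For the remaining claims, take a deterministic two-counter machine that starts with zero counters and can halt only with zero counters. The program stores the instruction label in its predicate and guesses the outcome of each test. It simulates the machine in repeated rounds, and increments an extra row after each completed round. As in the reductions for reset nets and lossy machines (Dufourd et al. 1999; Mayr 2003), the counters draw on a budget $B$.

(b) The budget and the counters $C_1,C_2$ are rows. An increment moves a unit from $B$ to $C_i$, and a decrement moves it back. A zero branch overwrites $C_i$ with $0$, and each round begins by overwriting both counters. The sum $B+C_1+C_2$ never increases, and a wrong guess decreases it.

If the machine halts, a large budget allows infinitely many rounds. Otherwise every complete round contains a wrong guess. The number of rounds is then bounded, and the model is finite.

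(c) Now $B,C_1,C_2$ are stacks. To push a *unit* on $C_i$, remove a row $s(X)$ from $B$ and put the pair of rows $s(X),X$ on $C_i$. To push a *marker*, put $X,s(X)$ instead. Popping a unit removes the top pair and returns its first row to $B$. Popping a marker returns its second row.

A round starts by pushing a marker on each $C_i$ and ends by popping them. Increments push units and decrements pop units. A zero branch pops a marker and pushes one again.

The number of rows in $B$ plus the number of pairs in $C_1,C_2$, counted from the top, is constant. Add up the lengths of the rows in $B$ and the larger length in each pair. This sum never increases, and the first wrong guess of a round decreases it. We conclude as in (b).

For the last claim, modify (c) so that a push takes two rows $X,Y$ from $B$. It stores $s(X),Y$ for a unit and $X,s(Y)$ for a marker. Pops are the inverse rules. This program is redistributive. On the stated facts a wrong pop fails to match, so one of them has an infinite model iff the machine halts. □

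The last claim shows that Theorem 2 depends on quantifying over *all* sets of facts.

## 7 Related Work

The starting point of this paper is the work of Calautti et al. (2015a), together with their related criterion based on atom sizes (2015b). Their criteria apply to arbitrary programs but are not exact. Exact procedures are known for chase termination with linear existential rules (Calautti, Gottlob, and Pieris 2015; Leclère et al. 2019; Gerlach et al. 2025), whose bodies do not take terms apart. They are also known for the absence of infinite derivations with a single linear rule (Devienne 1990).

Without stacks, Theorem 2 amounts to structural boundedness of vector addition systems with states, which is decidable by linear programming (Memmi and Roucairol 1980; Kosaraju and Sullivan 1988). With stacks, the number of counters depends on the facts, and the rules permute them.

The closest results concern semigroups. Dong decided the Identity and Group Problems in $\mathbb Z\wr\mathbb Z$ (2023) and in all finitely generated metabelian groups (2024). Bodart and Dong (2024) treat virtually solvable matrix groups over the algebraic numbers. We take the encoding of walks by polynomials from Dong. The division into conditions at real points and at infinity, and the use of Handelman's theorem, come from Einsiedler et al. (2003). Multipliers of the form $1$ plus lower terms are familiar from Bieri and Strebel (1980).

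Programs that never reorder rows, such as $\mathcal P_1$, give rise to metabelian groups. The groups of Corollary 1 contain every finite symmetric group, so they lie outside the classes above. Identifying the positions that can be exchanged does not give a reduction to the metabelian case either. This identification is what (C1) tests, and Example 4 shows that it is insufficient.

## 8 Conclusions

Parametric linear constraints decide termination of redistributive programs over lists of lists. We have not determined the complexity of this problem. We also leave open the case of lists nested to a fixed depth of three or more, which lies between Theorem 2 and Theorem 3(a). It would require a local-global principle in which a non-abelian group takes the place of $\mathbb Z^n$.
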